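# A Relaxation Theorem for Lower Dini Derivatives of Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Lipschitz compact-valued maps $F:\mathbb R^n\rightrightarrows\mathbb R^m$ are locally uniform limits of finite-valued maps built from $C^1$ sheets whose derivatives approach a given compact set $\mathcal K$ of matrices. For connected $\mathcal K$, these are exactly the maps that satisfy a Fermat rule with a matrix from $\mathcal K$, the matrix being allowed to depend on the multiplier. For arbitrary $\mathcal K$, they are the unions of maps that satisfy this rule for connected parts of $\mathcal K$. For example, a reflection of the plane is a limit of finite-valued maps all of whose sheets are almost rotations. We use the construction to describe the derivatives of a Baire-typical nonexpansive compact-valued map when $m\ge2$. At every point of the graph, the lower Dini derivative is confined to one line, and the second-order lower Dini asymptotic derivative is empty in every nonzero direction. For $n,m\ge2$, the typical map is therefore everywhere locally convex and nowhere regular in the sense of Khan and Tammer.

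*2020 Mathematics Subject Classification.* 49J53, 49J45, 26E25, 54E52.

*Key words.* Set-valued map, lower Dini derivative, relaxation, Fermat rule, Baire category, second-order lower Dini asymptotic derivative.

## 1. Introduction

Let $\mathbb R^n$ and $\mathbb R^m$ carry their Euclidean norms, and let $\mathbb M$ be the space of real $m\times n$ matrices with the operator norm. Let $\mathcal K\subset\mathbb M$ be nonempty and compact, and let $\mathcal K_\varepsilon$ be its open $\varepsilon$-neighborhood. Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have nonempty compact values and be Lipschitz for the Hausdorff distance $d_H$.

Khan and Tammer [11] based their multiplier rule for set-valued optimization on the lower Dini derivative $D_l$ of Penot [14], under a regularity assumption on this derivative. The simplest multivalued maps for which $D_l$ is completely known are pieced together from finitely many $C^1$ sheets that branch and merge. For such a map $G$ one can impose the constraint

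$$D_lG(x,y)\text{ is a union of linear maps from }\mathcal K_\varepsilon\quad\text{for every }(x,y)\in\operatorname{graph}(G).$$

We ask what remains of this constraint when $\varepsilon\to0$ and $G\to F$.

One thing that remains is a multiplier rule. If a $C^1$ function $\varphi$ has a local minimum on $\operatorname{graph}(F)$ at $z$, then

$$\nabla_x\varphi(z)+B^{\top}\nabla_y\varphi(z)=0\quad\text{for some }B\in\mathcal K. \tag{1}$$

Our main result, Theorem 3.2, says that nothing else remains when $\mathcal K$ is connected. It also gives the answer for every compact $\mathcal K$. The criterion is explicit: for connected $\mathcal K$, the map $x\mapsto Ax$ is a limit if and only if $A^\top q\in\mathcal K^\top q$ for all $q\in\mathbb R^m$.

For single-valued maps, the corresponding question belongs to convex integration and the theory of quasiconvex hulls [8, 12]. No comparable formula is known there, and the Jacobian determinant gives obstructions that disappear in our setting. Multivalued approximation also occurs in the wrinkling method [7], but there the sheets may fold back, whereas ours must continue over every direction of the domain. Conditions that test a set of matrices against one vector at a time go back to the plenary sets of Sweetser [17] and the fans of Ioffe [10]. Pang [13] relates such generalized derivatives of set-valued maps to tangent and normal cones. To our knowledge, the approximation theorem is new.

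The construction also shows how restrictive the regularity assumption of [11] is. Rademacher's theorem is known for Lipschitz maps with a fixed finite number of values counted with multiplicity [5], and for two classes of convex-valued maps [3]. A typical single-valued Lipschitz map is nondifferentiable on a residual set [6], but remains differentiable almost everywhere. We prove in Theorem 4.1 that for $m\ge2$ a typical nonexpansive compact-valued map has no point of its graph with two independent lower Dini directions. On the other hand, each single direction in $\mathbb R^n$ occurs at a dense set of points. In particular, the graph is purely $2$-unrectifiable. The closest earlier construction that we know is due to Schioppa [16], who used iterated double covers to obtain purely $2$-unrectifiable supports of normal currents. Our use of category follows the Baire method for differential inclusions [2, 4].

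Section 2 contains the definitions. The relaxation theorem is proved in Section 3, and the first- and second-order derivatives of typical maps are studied in Section 4. Section 5 discusses the scope of the results.

## 2. Preliminaries

We write $z=(x,y)$ and $w=(u,v)$ for elements of $\mathbb R^n\times\mathbb R^m$, and $\mathbb B(a,\delta)$ for a closed ball. Balls have positive radius. Set-valued maps called *Lipschitz* or *nonexpansive* have nonempty compact values, and the terms refer to $d_H$.

**Definition 2.1.** [11, 14] Let $z=(x,y)\in\operatorname{graph}(F)$ and let $\bar w=(\bar u,\bar v)$.

(a) We have $v\in D_lF(z)(u)$ if, whenever $t_k\downarrow0$ and $u_k\to u$, there are $v_k\to v$ with $y+t_kv_k\in F(x+t_ku_k)$ for large $k$.

(b) We have $v\in D_l^2F(z,\bar w)(u)$ if, whenever $u_k\to u$ and $s_k,t_k>0$ tend to $0$ with $s_k/t_k\to0$, there are $v_k\to v$ with
$$y+s_k\bar v+s_kt_kv_k\in F(x+s_k\bar u+s_kt_ku_k)\quad\text{for large }k.$$
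This is the second-order lower Dini asymptotic derivative in the direction $\bar w$.

(c) A map $F$ with nonempty values is *locally convex* at $z$ if $\operatorname{graph}(D_lF(z))$ is convex. It is *regular* at $z$ if, in addition, $\{u\mid D_lF(z)(u)\cap O\ne\emptyset\}$ is open for every open cone $O$. We count $\mathbb R^m$ among the open cones.

**Remark 2.2.** Set
$$e_F(z,w,t):=\operatorname{dist}\big(y+tv,\,F(x+tu)\big).$$
If $F$ is $L$-Lipschitz, then $|e_F(z,w,t)-e_F(z,w',t)|\le t(L|u-u'|+|v-v'|)$. Hence $w\in\operatorname{graph}(D_lF(z))$ if and only if $e_F(z,w,t)=o(t)$ as $t\downarrow0$. This graph is a cone containing $0$.

We next describe the approximating maps.

**Definition 2.3.** Let $Q\subset\mathbb R^n$ be a closed ball and let $\mathcal U\subset\mathbb M$. A *$\mathcal U$-system over $Q$* is a finite family of *sheets* $(S_\alpha,f_\alpha)$, where the $S_\alpha$ are closed balls, at least one of which meets $Q$, and $f_\alpha\in C^1(\mathbb R^n,\mathbb R^m)$. We require:

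(a) $f_\alpha'(x)\in\mathcal U$ for all $x\in S_\alpha$;

(b) for every $\alpha$ and $a\in Q\cap S_\alpha$, there is $\beta$ such that $a\in\operatorname{int}(S_\beta)$ and $f_\beta=f_\alpha$ near $a$.

The map $G(x):=\{f_\alpha(x)\mid x\in S_\alpha\}$, $x\in Q$, is then called *$\mathcal U$-sheeted over $Q$*.

**Lemma 2.4.** *Let $(S_\alpha,f_\alpha)$ be a finite family of closed balls, one of which meets $Q$, and of maps $f_\alpha$ that are $L$-Lipschitz on $S_\alpha$. Assume that for every $\alpha$ and $a\in Q\cap S_\alpha$ there is $\beta$ with $a\in\operatorname{int}(S_\beta)$ and $f_\beta(a)=f_\alpha(a)$. Then $G(x):=\{f_\alpha(x)\mid x\in S_\alpha\}$ is nonempty-valued and $L$-Lipschitz on $Q$.*

*Proof.* The graph of $G$ over $Q$ is nonempty and compact. Let $x,x'\in Q$, $y\in G(x)$ and $x_t:=x+t(x'-x)$. The set of $t\in[0,1]$ for which some $y_t\in G(x_t)$ satisfies $|y_t-y|\le Lt|x'-x|$ is closed and contains $0$. At its largest element $t$ we have $y_t=f_\beta(x_t)$ with $x_t\in\operatorname{int}(S_\beta)$ for some $\beta$. If $t<1$, following $f_\beta$ gives a larger element. Thus $t=1$. ■

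**Remark 2.5.** Let $G$ be $\mathcal U$-sheeted over $Q$, let $x\in\operatorname{int}(Q)$ and let $y\in G(x)$. Then $D_lG(x,y)$ is the union of the linear maps $f_\alpha'(x)$ for which $x\in S_\alpha$ and $f_\alpha(x)=y$. One inclusion follows from (b). The other follows by passing to a subsequence that stays on one sheet.

Finally, let $\mathcal N$ be the set of nonexpansive maps $F:\mathbb R^n\rightrightarrows\mathbb R^m$. It is complete for the metric
$$\sum_{k\ge1}2^{-k}\min\Big\{1,\ \sup_{|x|\le k}d_H(F(x),G(x))\Big\}.$$
A property is *typical* if it holds on a residual subset of $\mathcal N$.

## 3. Relaxation of first-order constraints

**Definition 3.1.** Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be Lipschitz and let $\mathcal K\subset\mathbb M$.

(a) $F$ is a *$\mathcal K$-limit* if, for every closed ball $Q$ and every $\varepsilon>0$, some $\mathcal K_\varepsilon$-sheeted map $G$ over $Q$ satisfies $d_H(F(x),G(x))\le\varepsilon$ on $Q$.

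(b) $F$ *satisfies the Fermat rule with $\mathcal K$* if (1) holds whenever a $C^1$ function $\varphi$ has a local minimum on $\operatorname{graph}(F)$ at $z$.

Condition (b) can be written with multiplier inequalities of the kind used in [11]. Let $D_cF$ denote the contingent derivative. By the gradient characterization of regular normals [15, Theorem 6.11], condition (b) says that for all $z\in\operatorname{graph}(F)$ and all $p,q$,
$$\langle q,v\rangle\ge\langle p,u\rangle\ \text{ for all }(u,v)\in\operatorname{graph}(D_cF(z))\quad\Longrightarrow\quad p\in\mathcal K^\top q.$$
We shall work only with the form (1).

**Theorem 3.2.** *Let $\mathcal K\subset\mathbb M$ be nonempty and compact, and let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be Lipschitz with nonempty compact values.*

(i) *If $\mathcal K$ is connected, then $F$ is a $\mathcal K$-limit if and only if it satisfies the Fermat rule with $\mathcal K$.*

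(ii) *In general, $F$ is a $\mathcal K$-limit if and only if every point of $\operatorname{graph}(F)$ lies on the graph of a Lipschitz map $H:\mathbb R^n\rightrightarrows\mathbb R^m$, with $H(x)\subset F(x)$ for all $x$, that satisfies the Fermat rule with a compact connected subset of $\mathcal K$.*

The proof rests on three auxiliary results. The first gives necessity.

**Proposition 3.3.** *Let $\mathcal C\subset\mathbb M$ be compact. Let $G_k$ be $\mathcal V_k$-sheeted over $\mathbb B(0,R_k)$, where $R_k\to\infty$ and $\sup_{B\in\mathcal V_k}\operatorname{dist}(B,\mathcal C)\to0$. If $G_k$ converges to a Lipschitz map $H$ uniformly on bounded sets, then $H$ satisfies the Fermat rule with $\mathcal C$.*

*Proof.* Let $z$ minimize $\varphi$ on $\operatorname{graph}(H)\cap\mathbb B(z,\delta)$. Adding $|\cdot-z|^2$ to $\varphi$ does not change $\nabla\varphi(z)$, so we may assume that $z$ is the only minimizer.

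Some points of $\operatorname{graph}(G_k)$ converge to $z$. Hence, for large $k$, there is a minimizer $z_k$ of $\varphi$ on $\operatorname{graph}(G_k)\cap\mathbb B(z,\delta)$. Every cluster point of $(z_k)$ lies in $\operatorname{graph}(H)\cap\mathbb B(z,\delta)$ and has value at most $\varphi(z)$. Thus $z_k=(x_k,y_k)\to z$.

By Definition 2.3(b), $y_k=f_\beta(x_k)$ for a sheet with $x_k\in\operatorname{int}(S_\beta)$. For large $k$, the function $\varphi(x,f_\beta(x))$ has a local minimum at $x_k$. Therefore
$$\nabla_x\varphi(z_k)+B_k^\top\nabla_y\varphi(z_k)=0,\qquad B_k:=f_\beta'(x_k)\in\mathcal V_k.$$
A subsequence of $(B_k)$ converges to an element of $\mathcal C$, which gives (1). ■

The next lemma is the case of a single point in Gromov's local flexibility principle [8]; see Bär and Hanke [1]. We give the usual proof by a logarithmic cut-off.

**Lemma 3.4.** *Let $\mathcal U\subset\mathbb M$ be open and connected. Let $f,g\in C^1(\mathbb R^n,\mathbb R^m)$ satisfy $f(a)=g(a)$ and $f'(a),g'(a)\in\mathcal U$. For all small $\delta>0$ there is a $C^1$ map $h$ such that $h=f$ near $a$, $h=g$ outside $\mathbb B(a,\delta)$, $h'\in\mathcal U$ on $\mathbb B(a,\delta)$, and $\sup|h-g|=O(\delta)$.*

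*Proof.* We may assume that $a=0$ and $f(0)=0$. Let $\gamma:[0,1]\to\mathcal U$ be a $C^1$ path from $f'(0)$ to $g'(0)$. Choose $\eta>0$ so that the $2\eta$-neighborhood of the path lies in $\mathcal U$, and put $M:=\max\|\gamma'\|$.

Since $\int_0^{1/2}dt/t=\infty$, there is a $C^1$ function $\theta:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[1/2,\infty)$, and satisfies $t|\theta'(t)|\le\eta/(M+1)$. Set $\lambda(x):=\theta(|x|/\delta)$, $R_f(x):=f(x)-f'(0)x$, $R_g(x):=g(x)-g'(0)x$, and
$$h(x):=\gamma(\lambda(x))x+(1-\lambda(x))R_f(x)+\lambda(x)R_g(x).$$
Then
$$h'-\gamma(\lambda)=\big(\gamma'(\lambda)x+R_g-R_f\big)\nabla\lambda^\top+(1-\lambda)R_f'+\lambda R_g'.$$
As $|x|\,|\nabla\lambda(x)|\le\eta/(M+1)$, the right-hand side has norm at most $\eta+o(1)$ on $\mathbb B(0,\delta)$ when $\delta\to0$. The other assertions follow from the formula for $h$. ■

We now carry out the main construction. The Fermat rule provides small sheets inside a tube around the graph. We then connect every point of these sheets to a sheet of the same finite family.

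**Proposition 3.5.** *Let $\mathcal U\subset\mathbb M$ be open and connected, and let $F$ be an $L$-Lipschitz map that satisfies the Fermat rule with $\mathcal U$. For every closed ball $Q$ and every $r>0$, there is a $\mathcal U$-sheeted map $G$ over $Q$ with $d_H(F(x),G(x))\le(L+3)r$ on $Q$.*

*Proof.* Define
$$E:=\{z\mid\operatorname{dist}(z,\operatorname{graph}(F))\le r\},\qquad E_Q:=E\cap(Q\times\mathbb R^m).$$
For $(x,y)\in E$ we have $\operatorname{dist}(y,F(x))\le(L+1)r$. In particular, $E_Q$ is compact.

*Step 1.* We show that for every $z=(x_0,y_0)\in E$ there are a closed ball $S_z$ centered at $x_0$ and a $C^1$ map $f_z$ such that
$$f_z(x_0)=y_0,\qquad f_z'(x)\in\mathcal U\ \text{ and }\ (x,f_z(x))\in E\quad\text{for all }x\in S_z.$$
If $\operatorname{dist}(z,\operatorname{graph}(F))<r$, take an affine map through $z$ with linear part in $\mathcal U$, and a small ball.

Otherwise, let $\bar z$ be a point of the graph nearest to $z$, and write $z-\bar z=(p,q)$. The Fermat rule for $|\cdot-z|^2$ gives $B\in\mathcal U$ with $p+B^\top q=0$. Since $(p,q)\ne0$, we have $q\neq0$. Choose $C$ with $2C|q|^2>1+\|B\|^2$, and set
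$$f_z(x_0+u):=y_0+Bu-C|u|^2q.$$
The linear terms cancel in the expansion
$$\big|(x_0+u,f_z(x_0+u))-\bar z\big|^2=r^2+|u|^2+|Bu|^2-2C|q|^2|u|^2+O(|u|^3).$$
This is at most $r^2$ for small $u$. As $f_z'(x_0)=B$ and $\mathcal U$ is open, a small ball $S_z$ has the required properties.

*Step 2.* Choose a $C^1$ function $\chi_z:\mathbb R^n\to[0,1]$, supported in $\operatorname{int}(S_z)$ and equal to $1$ on an open neighborhood $V_z$ of $x_0$. By compactness of $S_z$, there is $\eta_z\in(0,r)$ such that
$$(f_z+\chi_zc)'\in\mathcal U\ \text{ on }S_z\quad\text{for every }c\in\mathbb R^m\text{ with }|c|<\eta_z. \tag{2}$$
The open sets
$$N_z:=\{(x,y)\mid x\in V_z,\ |y-f_z(x)|<\eta_z\},\qquad z\in E_Q,$$
cover $E_Q$. We select a finite subcover and denote its data by $N_j,S_j,f_j,\chi_j,V_j,\eta_j$.

*Step 3.* Fix an index $i$ and a point $a\in Q\cap S_i$. Since $(a,f_i(a))\in E_Q$, this point belongs to some $N_j$, where $j=j(i,a)$. Put
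$$g:=f_j+\chi_j\,\big(f_i(a)-f_j(a)\big).$$
Then $g(a)=f_i(a)$, and $g'\in\mathcal U$ on $S_j$ by (2). Apply Lemma 3.4 to $f_i$ and $g$, with $\delta$ so small that $\mathbb B(a,\delta)\subset V_j$ and the perturbation of $g$ is at most $r$. We obtain a $C^1$ map $h_{i,a}$ with the following properties:

- $h_{i,a}=f_i$ on an open set $W_{i,a}$ with $a\in W_{i,a}\subset\operatorname{int}(S_j)$;
- $h_{i,a}=f_j$ near the boundary of $S_j$;
- $h_{i,a}'\in\mathcal U$ and $|h_{i,a}-f_j|\le2r$ on $S_j$.

For each $i$, select finitely many points $a$ whose sets $W_{i,a}$ cover the compact set $Q\cap S_i$. Our system consists of the sheets $(S_j,f_j)$ and the selected sheets $(S_{j(i,a)},h_{i,a})$.

Condition (a) of Definition 2.3 holds by construction, and condition (b) needs checking only at boundary points. Consider a sheet with ball $S_j$ and a boundary point $b\in Q$ of this ball. Near $b$, the sheet coincides with $f_j$. Moreover, $b\in W_{j,a}$ for a selected point $a$. The sheet $h_{j,a}$ coincides with $f_j$ near $b$ and has $b$ in the interior of its ball. This proves (b).

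Let $G$ be the resulting map and let $x\in Q$. Each point of $G(x)$ is within $2r$ of some $f_j(x)$ with $(x,f_j(x))\in E$, and hence within $(L+3)r$ of $F(x)$. Conversely, if $y\in F(x)$, then $(x,y)$ belongs to some $N_j$. Thus $y$ is within $r$ of $f_j(x)\in G(x)$. ■

*Proof of Theorem 3.2.* In (i), necessity follows from Proposition 3.3. Sufficiency follows from Proposition 3.5, because $\mathcal K_\varepsilon$ is open and connected.

To prove sufficiency in (ii), fix $Q$ and $\varepsilon$. As $H$ runs through the maps in the statement, the open sets $\{(x,y)\mid\operatorname{dist}(y,H(x))<\varepsilon/2\}$ cover the compact graph of $F$ over $Q$. Select finitely many of these maps, and use (i) to approximate each within $\varepsilon/2$ on $Q$. The union of the resulting systems is a $\mathcal K_\varepsilon$-system whose map is within $\varepsilon$ of $F$ on $Q$.

For necessity, let $G_k$ be $\mathcal K_{1/k}$-sheeted over $\mathbb B(0,k)$ and within $1/k$ of $F$ there. Fix $(x,y)\in\operatorname{graph}(F)$. For large $k$, choose a sheet of $G_k$ with $x\in S_\alpha$ and $|f_\alpha(x)-y|\le1/k$. Let $\mathcal V_k$ be the component of $\mathcal K_{1/k}$ that contains the connected set $f_\alpha'(S_\alpha)$.

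Two sheets related as in Definition 2.3(b) have their derivatives in the same component. Hence the sheets with derivatives in $\mathcal V_k$ form a system. Its map $H_k$ is contained in $G_k$ and is $(1+\max_{B\in\mathcal K}\|B\|)$-Lipschitz by Lemma 2.4.

By the theorems of Blaschke and Arzelà–Ascoli, along a subsequence $H_k$ converges uniformly on bounded sets to a Lipschitz map $H$, and $\operatorname{cl}(\mathcal V_k)$ converges in the Hausdorff distance to a compact set $\mathcal C\subset\mathcal K$. As a Hausdorff limit of compact connected sets, $\mathcal C$ is connected. We have $(x,y)\in\operatorname{graph}(H)\subset\operatorname{graph}(F)$, and Proposition 3.3 shows that $H$ satisfies the Fermat rule with $\mathcal C$. ■

To apply the theorem, we use a standard estimate. If $F$ is $L$-Lipschitz and $\varphi$ has a local minimum on its graph at $z$, then
$$|\nabla_x\varphi(z)|\le L|\nabla_y\varphi(z)|. \tag{3}$$
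Indeed, for a unit vector $u$, compare $z$ with $(x+tu,y_t)$, where $y_t\in F(x+tu)$ and $|y_t-y|\le Lt$. This gives $\langle\nabla_x\varphi(z),u\rangle+L|\nabla_y\varphi(z)|\ge0$.

**Corollary 3.6.** (i) *For compact connected $\mathcal K$, the map $x\mapsto\{Ax\}$ is a $\mathcal K$-limit if and only if $A^\top q\in\mathcal K^\top q$ for all $q\in\mathbb R^m$.*

(ii) *For $n=m\ge2$, the map $x\mapsto\{Ax\}$ is an $SO(n)$-limit if and only if $A$ is orthogonal. In particular, reflections are $SO(n)$-limits.*

(iii) *Let $n=m=2$, and let $\mathcal K$ consist of the multiplications by complex numbers of modulus at most $1$. Then every $F\in\mathcal N$ is a $\mathcal K$-limit.*

*Proof.* At a local minimizer on the graph of $A$, we have $\nabla_x\varphi=-A^\top\nabla_y\varphi$. The functions $\varphi(x,y)=\langle q,y-Ax\rangle$ realize every value $q$ of $\nabla_y\varphi$. This proves (i). In (ii), the set $\mathcal K^\top q$ is the sphere of radius $|q|$. In (iii), it is the closed disc of radius $|q|$, so (3) gives the Fermat rule. ■

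Statements (ii) and (iii) fail for single-valued $C^1$ approximations. For those, the Jacobian determinant and the Cauchy–Riemann operator pass to the limit in the sense of distributions.

**Remark 3.7.** Two features of Theorem 3.2 cannot be removed.

(a) *Connectedness is needed in* (i). Let $n=m=1$, $\mathcal K=\{-1,1\}$ and $F(x)=[-|x|-1,|x|+1]$. The Fermat rule holds: the boundary pieces have slopes $\pm1$, and at interior points and at the two reentrant corners a local minimum forces $\nabla\varphi=0$.

However, Lemma 2.4, applied after subtracting $\pm x$, shows that a map satisfying the rule with $\{1\}$ or $\{-1\}$, being a limit by (i), has a graph made of whole lines of that slope. No such line through $(10,0)$ lies in $\operatorname{graph}(F)$. By (ii), $F$ is not a $\mathcal K$-limit.

(b) *The neighborhood $\mathcal K_\varepsilon$ cannot be replaced by $\mathcal K$.* In Corollary 3.6(iii), suppose that a $\mathcal K$-sheeted map $G$ over the unit disc is within $\varepsilon<1/2$ of $x\mapsto\bar x$. On its graph, the function $\operatorname{Re}(xy)-|x|^2/2$ vanishes over $x=0$ and is at least $1/2-\varepsilon$ over $|x|=1$. It therefore attains its minimum over an interior point. This is impossible, because the sheets are holomorphic and the function has Laplacian $-2$ along each of them.

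## 4. First- and second-order derivatives of typical maps

**Theorem 4.1.** *Let $n\ge1$ and $m\ge2$. A typical $F\in\mathcal N$ has the following properties.*

(i) *At every $z\in\operatorname{graph}(F)$, the graph of $D_lF(z)$ is $\{0\}$, a half-line or a line. All its elements satisfy $|v|=|u|$.*

(ii) *For every affine line $\Lambda\subset\mathbb R^n$ with direction $u$ and almost every $x\in\Lambda$, the points $y$ with $\operatorname{dom}(D_lF(x,y))=\mathbb Ru$ are dense in $F(x)$.*

(iii) *For every $z\in\operatorname{graph}(F)$ and every $\bar w\neq0$, the graph of $D_l^2F(z,\bar w)$ is empty.*

We first convert Proposition 3.5 into a density statement. Call $\mathcal U\subset\{B\mid\|B\|<1\}$ *ample* if it is open and connected and, whenever $|q|=1$ and $|p|<1$, some $B\in\mathcal U$ satisfies $B^\top q=p$. Let $\mathcal P(\mathcal U,R)$ be the set of $G\in\mathcal N$ whose graph over $\mathbb B(0,R)$ is covered by the graphs of finitely many affine maps with linear parts in $\mathcal U$. We call these affine maps the *pieces* of $G$.

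**Lemma 4.2.** *If $\mathcal U$ is ample, then $\mathcal P(\mathcal U,R)$ is dense in $\mathcal N$ for every $R>0$.*

*Proof.* Let $F\in\mathcal N$, and let $Q$ be an arbitrarily large ball containing $\mathbb B(0,R)$. For $0<\lambda<1$, estimate (3) shows that $\lambda F$ satisfies the Fermat rule with $\mathcal U$. By Proposition 3.5, $F$ is a uniform limit on $Q$ of $\mathcal U$-sheeted maps.

Fix such a map, with sheets $(S_\alpha,f_\alpha)$. By compactness, there is $\delta>0$ such that in Definition 2.3(b) we can always arrange that $f_\beta=f_\alpha$ on $\mathbb B(a,\delta)\subset S_\beta$. Take the standard triangulation of a fine cubical grid, with simplices of diameter less than $\delta$. Replace each $f_\alpha$ by its piecewise affine interpolant $\tilde f_\alpha$, keeping the ball $S_\alpha$. Then $\tilde f_\beta(a)=\tilde f_\alpha(a)$ for the same choices of $\beta$.

As the mesh tends to zero, $\tilde f_\alpha$ and its slopes converge locally uniformly to $f_\alpha$ and $f_\alpha'$. Since $f_\alpha'(S_\alpha)$ is a compact subset of $\mathcal U$, the slopes on all simplices meeting $S_\alpha$ eventually lie in $\mathcal U$. By Lemma 2.4, the new family defines a nonexpansive map on $Q$. Composing it with the nearest-point projection onto $Q$ gives an element of $\mathcal P(\mathcal U,R)$ that is as close to $F$ on $Q$ as we wish. ■

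**Lemma 4.3.** *The following sets are ample:*

(a) *the open unit ball of $\mathbb M$;*

(b) *for $\kappa>0$, the set of $B$ with $\|B\|<1$ and $\|B-A\|<\kappa$ for some $A$ with $\operatorname{rank}A\le1$ and $\|A\|\le1$;*

(c) *for $m\ge2$, $|u|=1$ and $0<\rho<1$, the set $\{B\mid\|B\|<1,\ |Bu|>\rho\}$.*

*Proof.* The sets in (a) and (b) are open and star-shaped, and they contain $qp^\top$ whenever $|q|=1$ and $|p|<1$.

The set in (c) is open. With each $B$ it contains the segment from $B$ to $(Bu)u^\top$. The matrices $vu^\top$ with $\rho<|v|<1$ form a connected set because $m\ge2$. Hence the set in (c) is connected.

Given $q$ and $p$, write $p=su+p'$ with $p'\perp u$. Choose $\lambda$ with $\max\{\rho,|p|\}<\lambda<1$ and a unit vector $\tau\perp q$. Put $\beta:=\sqrt{\lambda^2-s^2}>|p'|$ and
$$B:=(sq+\beta\tau)u^\top+\Big(q-\frac s\beta\tau\Big)p'^{\top}.$$
Then $B^\top q=p$. The two vectors in parentheses are orthogonal, with lengths $\lambda$ and $\lambda/\beta$. Therefore $\|B\|=|Bu|=\lambda$. ■

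**Lemma 4.4.** *Let $G\in\mathcal P(\mathcal U,R)$, let $z=(x,y)\in\operatorname{graph}(G)$ with $|x|<R$, and suppose that $e_G(z,w,t)\le ct$ for all small $t>0$. Then some piece $\ell$ of $G$ satisfies $\ell(x)=y$ and $|\ell'u-v|\le c$.*

*Proof.* There are finitely many pieces, so one of them satisfies $|y+t_kv-\ell(x+t_ku)|\le ct_k$ along a sequence $t_k\downarrow0$. Letting $k\to\infty$ gives $\ell(x)=y$. Division by $t_k$ gives the inequality. ■

For $w_1,w_2\in\mathbb R^n\times\mathbb R^m$, $c>0$ and $k\in\mathbb N$, let $\mathcal A_k(w_1,w_2,c)$ be the set of $F\in\mathcal N$ for which some $z=(x,y)\in\operatorname{graph}(F)$ with $|x|\le k$ satisfies
$$e_F(z,w_i,t)\le ct\qquad(0<t\le1/k,\ i=1,2).$$
This set is closed: along a convergent sequence of maps, the points $z$ have a convergent subsequence, and the inequalities pass to the limit. We call the pair $(w_1,w_2)$ *avoidable* if, for some $c>0$, all the sets $\mathcal A_k(w_1,w_2,c)$ are nowhere dense.

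**Proposition 4.5.** *Let $m\ge2$.*

(a) *If $|v|\ne|u|$, then $(w,w)$ is avoidable.*

(b) *If $|u_i|=|v_i|=1$ for $i=1,2$ and $w_1\ne\pm w_2$, then $(w_1,w_2)$ is avoidable.*

*Proof.* (a) If $|v|>|u|$, take $0<c<|v|-|u|$ and let $\mathcal U$ be the open unit ball. If $|v|<|u|$, take $0<c<|u|-|v|$ and
$$\mathcal U:=\{B\mid\|B\|<1,\ |Bu|>|v|+c\}.$$
In both cases $\mathcal U$ is ample, and $|Bu-v|>c$ for every $B\in\mathcal U$. By Lemmas 4.2 and 4.4, the dense set $\mathcal P(\mathcal U,k+1)$ does not meet the closed set $\mathcal A_k(w,w,c)$.

(b) No matrix $A$ with $\operatorname{rank}A\le1$ and $\|A\|\le1$ satisfies both $Au_1=v_1$ and $Au_2=v_2$. Indeed, writing $A=qp^\top$ with $|q|=1$ and $|p|\le1$, these equations would force $w_i=\pm(p,q)$ for $i=1,2$. By compactness, there is $\kappa\in(0,1/2]$ such that $\max_i|Au_i-v_i|\ge3\kappa$ for all such $A$. Let $\mathcal U$ be the set in Lemma 4.3(b). Then
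$$\max_{i=1,2}|Bu_i-v_i|>2\kappa\quad\text{for all }B\in\mathcal U. \tag{4}$$
Set $c:=\kappa^2/24$. It suffices to approximate an arbitrary $G\in\mathcal P(\mathcal U,k+2)$ by maps outside $\mathcal A_k(w_1,w_2,c)$.

Say that a piece $\ell$ of $G$ has *type $i$* if $|\ell'u_i-v_i|\le c$. By (4), no piece has both types. Pieces of different types may still cross, and we deal with this by slowing the map down near the crossings.

Let $\ell_1$ and $\ell_2$ have types $1$ and $2$, and put $C:=\ell_1'-\ell_2'$. From (4) and $c\le\kappa$ we get $|Cu_i|>\kappa$ for $i=1,2$. Bisecting the smaller angle between the lines $\mathbb RCu_1$ and $\mathbb RCu_2$ gives a unit vector $q$ with $|\langle q,Cu_i\rangle|\ge\kappa/\sqrt2$ for both $i$. The set $\{\ell_1=\ell_2\}$ lies in the hyperplane $\{x\mid\langle q,\ell_1(x)-\ell_2(x)\rangle=0\}$. Since $\|C\|\le2$, the unit normal $\xi=C^\top q/|C^\top q|$ of this hyperplane satisfies
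$$|\langle\xi,u_i\rangle|\ge\kappa/3\qquad(i=1,2). \tag{5}$$

List the hyperplanes obtained from all such pairs of pieces as $H_j=\{x\mid\langle\xi_j,x\rangle=b_j\}$, $j=1,\dots,N$. For $0<\delta<2^{-N}$, put $\delta_j:=2^j\delta$ and define
$$\Phi_j(x):=x-\tfrac12\,\psi_j\big(\langle\xi_j,x\rangle-b_j\big)\,\xi_j,\qquad\psi_j(s):=\max\{-\delta_j,\min\{s,\delta_j\}\}.$$
Each $\Phi_j$ is piecewise affine and nonexpansive, and it moves points by at most $\delta_j/2$. Let $\Phi:=\Phi_1\circ\dots\circ\Phi_N$, with $\Phi$ the identity if $N=0$. Then $G\circ\Phi\in\mathcal N$, and this map is uniformly within $2^N\delta$ of $G$.

Suppose that $G\circ\Phi\in\mathcal A_k(w_1,w_2,c)$, and let $(x,y)$ be a point that shows this. Set $x_N:=x$ and $x_{j-1}:=\Phi_j(x_j)$, so that $x_0=\Phi(x)$ and $|x_0|<k+1$. There are vectors $u_i^*$ with $\Phi(x+tu_i)=x_0+tu_i^*$ for small $t>0$. Lemma 4.4 yields pieces $\ell_1,\ell_2$ such that
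$$\ell_i(x_0)=y,\qquad|\ell_i'u_i^*-v_i|\le c. \tag{6}$$
In particular, $|u_i^*|\ge1-c$.

The one-sided derivative of $\Phi_j$ at $x_j$ in the direction $u_i$ is either $u_i$ or $u_i-\frac12\langle\xi_j,u_i\rangle\xi_j$. The second alternative holds whenever $\operatorname{dist}(x_j,H_j)<\delta_j$. By (5), the second vector has squared length
$$1-\tfrac34\langle\xi_j,u_i\rangle^2\le1-\kappa^2/12<(1-c)^2.$$
Apply $\Phi_N,\dots,\Phi_1$ in turn. If the second alternative ever occurred, then at its first occurrence the length of the direction would drop below $1-c$, and the remaining nonexpansive maps could not increase it. Consequently,
$$u_i^*=u_i\quad(i=1,2),\qquad\operatorname{dist}(x_j,H_j)\ge\delta_j\quad(j=1,\dots,N).$$
By (6), $\ell_i$ has type $i$ and $\ell_1(x_0)=\ell_2(x_0)$. Hence $x_0\in H_j$ for some $j$. But then
$$\operatorname{dist}(x_j,H_j)\le|x_j-x_0|\le\tfrac12(\delta_1+\dots+\delta_j)<\delta_j,$$
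a contradiction. Letting $\delta\to0$ completes the proof. ■

*Proof of Theorem 4.1.* (i) To each avoidable pair $(w_1,w_2)$, with its constant $c$, associate the open set of pairs $(w_1',w_2')$ satisfying $|u_i'-u_i|+|v_i'-v_i|<c$ for $i=1,2$. Countably many of these open sets cover all avoidable pairs. Remove from $\mathcal N$ the corresponding sets $\mathcal A_k(w_1,w_2,c)$, $k\in\mathbb N$. What remains is residual.

Suppose that both vectors of an avoidable pair belong to $\operatorname{graph}(D_lF(z))$. By Remark 2.2, $F$ then belongs to one of the removed sets, for large $k$. For the remaining maps, Proposition 4.5(a) therefore gives $|v|=|u|$ on $\operatorname{graph}(D_lF(z))$. Proposition 4.5(b) shows that any two elements of this cone with $|u|=1$ are equal or opposite. This proves (i).

(ii) Every point of the graph over $\Lambda$ lies on a nonexpansive selection of $F|_\Lambda$; compare Hermes [9]. To obtain one, choose successive nearest points along a fine grid of $\Lambda$, interpolate, and apply the Arzelà–Ascoli theorem.

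These selections form a separable space for locally uniform convergence. The values of a countable dense family $(f_j)$ are therefore dense in $F(x)$ for every $x\in\Lambda$. For almost every $x\in\Lambda$, all the $f_j$ are differentiable at $x$ along $\Lambda$. By Remark 2.2, the domain of $D_lF(x,f_j(x))$ then contains $\mathbb Ru$. By (i), it equals $\mathbb Ru$.

(iii) Suppose that $D_l^2F(z,\bar w)$ has a nonempty graph, and write $e(s):=e_F(z,\bar w,s)$. Since $F$ is nonexpansive, $e(s_k)=O(s_kt_k)$ for all sequences allowed in Definition 2.1(b).

We claim that $e(s)=O(s^2)$. Otherwise, $M_k:=e(s_k)/s_k^2\to\infty$ for some $s_k\downarrow0$. The choice $t_k:=s_k\min\{M_k,1/s_k\}^{1/2}$ is allowed and gives $M_k=O(M_k^{1/2})$, which is impossible.

It follows that $\bar w\in\operatorname{graph}(D_lF(z))$. If $F$ satisfies (i) and $\bar w\ne0$, we can rescale so that $|\bar u|=|\bar v|=1$. Thus $F$ belongs, for some $k$, to the set $\mathcal B_k$ of maps admitting a point $z=(x,y)$ of the graph and a vector $w=(u,v)$ with
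$$|x|\le k,\qquad|u|=|v|=1,\qquad e_F(z,w,s)\le ks^2\quad(0<s\le1/k).$$
The set $\mathcal B_k$ is closed by compactness.

Let $\mathcal U$ be the open unit ball of $\mathbb M$, and let $G\in\mathcal P(\mathcal U,k+1)$. The linear parts of its pieces have norm at most some $\lambda<1$. Lemma 4.4, with $0<c<1-\lambda$, shows that $G\notin\mathcal B_k$. By Lemma 4.2, $\mathcal B_k$ is nowhere dense. Removing these countably many sets gives (iii). ■

**Corollary 4.6.** *Let $n,m\ge2$. For a typical $F\in\mathcal N$ the following hold.*

(i) *$F$ is locally convex at every point of its graph and regular at none.*

(ii) *No local selection of $F$ has one-sided directional derivatives in two linearly independent directions at any point.*

(iii) *The graph of $F$ meets every two-dimensional $C^1$ submanifold of $\mathbb R^{n+m}$ in a set of area zero.*

*Proof.* The three kinds of cones in Theorem 4.1(i) are convex. The domain of $D_lF(z)$ contains $0$ and lies in a line, so it is not open. This proves (i). A directional derivative of a selection belongs to $D_lF(z)$ by Remark 2.2, which gives (ii).

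For (iii), suppose that the intersection has positive area, and let $z$ be one of its density points in the submanifold. Every tangent vector $w$ of the submanifold at $z$ satisfies $\operatorname{dist}(z+tw,\operatorname{graph}(F))=o(t)$. Since $F$ is Lipschitz, $e_F(z,w,t)=o(t)$. Hence $\operatorname{graph}(D_lF(z))$ contains a plane, contrary to Theorem 4.1(i). ■

The last example shows why scalar-valued maps must be excluded.

**Example 4.7.** Let $m=1$ and let $F\in\mathcal N$. The function $f(x):=\min F(x)$ is a nonexpansive selection. By Rademacher's theorem, $D_lF(x,f(x))$ contains the linear map $f'(x)$ for almost every $x$. Thus, for $n\ge2$, Theorem 4.1(i) fails for every $F\in\mathcal N$.

## 5. Concluding Remarks

For a connected compact set of matrices, the Fermat rule (1) is all that a uniform limit retains of a constraint on the derivatives of the sheets. Theorem 4.1 concerns the limits themselves. It does not affect the validity of the multiplier rule of [11]. It shows that, for $n,m\ge2$, the regularity assumed there does not follow from Lipschitz continuity at even one point, although local convexity may hold everywhere.

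The proofs are finite-dimensional, and Theorem 4.1 uses the Euclidean norms. The approximating maps generally have disconnected values, and we have no bound on their number of sheets. We do not know how the class of $\mathcal K$-limits changes when the cardinality of the values is bounded independently of $\varepsilon$, or whether Theorem 4.1 holds in the subspace of maps with connected values.
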